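# ReLU Neural ODEs: Exact Turing Completeness in Dimension 3 on Convex Input Spaces, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the flow of an autonomous equation $\dot\xi=f(\xi)$, where $f$ is a ReLU network with rational weights. Bournez, Cohen and Wurm simulate Turing machines by a discretization of a time-dependent field in dimension 5. They ask whether the flow itself can do so in any dimension, and whether it can be exact at integer times. We show that dimension 3 and one hidden layer suffice. The field is divergence-free, and its time-one map performs one step of a reversible machine without error. The simulation is sound on convex input regions and needs no certificate coordinate. As a result, robust reachability for one fixed field is NP-, NEXP- or RE-complete, according to whether the time bound is unary, binary or absent. A variant of the field has a time-one map equal to a ReLU network on a whole invariant cube. Two lower bounds delimit these results. Step-for-step simulation is impossible in the plane. In every dimension, if the time-one map is piecewise affine on an open region that trajectories never leave, then each orbit in that region follows a single affine map forever.

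## 1 Introduction

Our subject is the continuous-time system
$$\dot\xi=f(\xi),\qquad \xi(0)\in\mathbb R^d,$$
where $f$ is a fixed ReLU network. This is an autonomous Neural ODE [6], and we write $\varphi_t$ for its flow. We ask whether $\varphi_1$ can carry out a step of a Turing machine exactly, on which sets of inputs, and for which $d$.

**The correspondence.** Bournez, Cohen and Wurm [3] prove that iterated ReLU networks of width 4 are Turing complete on convex input regions. They deduce an NP/NEXP/RE spectrum for reachability and transfer it to Neural ODEs in dimension 5. That transfer uses a time-dependent field and concerns a splitting discretization. For the flow itself, they leave two questions open in every dimension (their open problem (ii) and final appendix):

1. Can an autonomous Lipschitz piecewise-affine field simulate a universal machine?
2. Can it satisfy $\varphi_n=N^{[n]}$ for the iterates of a piecewise-affine map $N$ derived from the machine?

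The answer to the first is yes, in dimension 3. The answer to the second depends on the domain. The identity can hold on $[0,1]^3$. If it holds on all of $\mathbb R^d$, the system cannot even read its tape.

**The obstruction.** Simulations by differential equations usually multiply each instruction by a clock signal. A ReLU network cannot multiply, and with one hidden layer each neuron acts on an entire half-space. Tape shifts also amplify errors exponentially, so an instruction cannot be switched off only approximately.

We therefore leave every instruction permanently on, inside its own slab of space, and let the clock carry the data to that slab. Entering and leaving a slab causes a nonlinear error, which a visit to a second slab of opposite sign cancels. A return loop, whose duration does not depend on the data, then resets the clock. This loop passes a saddle, and invalid inputs are sent to the far side of it and never return.

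**Four theorems.** The formal statements are in Section 2.

- **(Th. 1) Turing completeness on convex input spaces**, with one hidden layer in dimension 3.
- **(Th. 2) Exactness on a cube:** $\varphi_n=N^{[n]}$ at every point of $[0,1]^3$.
- **(Th. 3) Verification spectrum** for the flow of one fixed field.
- **(Th. 4) Lower bounds** on the dimension and on the domain of exactness.

**Positioning.** Three-dimensional simulations are known for other classes of fields.

| Source | Field | Dimension | Object |
|---|---|---|---|
| Asarin–Maler–Pnueli [1] | piecewise constant, discontinuous | 3 | flow |
| Moore [10], Branicky [4] | continuous, not piecewise affine | 3 | flow |
| Cardona et al. [5] | smooth, volume-preserving | 3 | flow |
| Šíma–Orponen [14] | saturated-linear network | grows with the space bound | flow |
| Bournez–Cohen–Wurm [3] | piecewise affine, time-dependent | 5 | discretization |
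| **This paper** | **one ReLU layer, autonomous** | **3** | **flow** |

The plan of coding a machine by area-preserving maps of rectangles, and realizing them as a return map, is Moore's [10] and is developed in [5]. We also use the gapped digit encoding of [13] and the history method for reversibility [2, 11]. Steering data by shears is standard for Neural ODEs with time-dependent weights [12]. For autonomous equations, Liu, Lü and Zuazua [9] interpolate finite data exactly with shallow ReLU fields. Kuehn and Kuntz [8] study exact embeddings of maps with unrestricted fields.

The main new ingredients are the exact realization in Proposition 6 and the rigidity statement in Theorem 4(ii). The planar bound is a direct consequence of a theorem of Young [15].

## 2 Model, problems, and main theorems

### 2.1 Fields and reachability

A *CPAM* is a continuous map that is affine on each of finitely many closed, full-dimensional polyhedra covering its domain. These polyhedra are its *cells*. All CPAMs that we construct are rational. A field on $\mathbb R^3$ is *separable* if it has the form
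$$\dot x=A(z),\qquad \dot y=B(x)+C(z),\qquad \dot z=D(x)+E(y),\tag{1}$$
with $A,\dots,E$ bounded rational CPAMs of one variable.

Writing each function as a constant plus a sum of hinges shows that a separable field is a ReLU network with one hidden layer. It is bounded, globally Lipschitz and divergence-free. The form (1) is preserved by rational rescalings of time and by rational affine changes of each coordinate.

Fix a field, boxes $\Omega$ and $\mathrm{Acc}$, and a rational $\delta>0$. An instance of *robust reachability* is a polytope $\mathrm{Init}\subseteq\Omega$, given by rational inequalities, and a bound $T\in\mathbb N\cup\{\infty\}$.

- It is a **Yes** instance if $\operatorname{dist}(\varphi_t(\xi),\mathrm{Acc})\le\delta$ for some $\xi\in\mathrm{Init}$ and some real $t\in[0,T]$.
- It is a **No** instance if this distance exceeds $2\delta$ for all such $\xi$ and $t$.

As in [3], completeness is understood in the sense of promise problems.

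### 2.2 Encoding Turing machines

A machine has states $Q=\{1,\dots,|Q|\}$, an accepting state $q_F$, and an alphabet identified with $\Gamma=\{1,3,\dots,\beta-2\}$, where $\beta$ is odd. It has directions $\operatorname{dir}:Q\to\{\pm1\}$ and a partial transition map $\Delta:(Q\setminus\{q_F\})\times\Gamma\to Q\times\Gamma$. If $\Delta(q,a)=(q',b)$, the machine writes $b$, enters $q'$ and moves by $\operatorname{dir}(q')$. It is *reversible* if $\Delta$ is injective.

In a configuration $(q,u,v)$, the infinite word $u$ lists the cells from the head onward in direction $\operatorname{dir}(q)$. The infinite word $v$ lists the cells behind the head. Thus $\Delta(q,a)=(q',b)$ gives
$$(q,au,v)\vdash\begin{cases}(q',u,bv)&\text{if }\operatorname{dir}(q')=\operatorname{dir}(q),\\ (q',v,bu)&\text{otherwise.}\end{cases}\tag{2}$$
A configuration is *rejecting* if it has no successor and its state is not $q_F$.

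Put $\langle u\rangle=\sum_i u_i\beta^{-i}$, and let $I_w=\langle w\rangle+[0,\beta^{-|w|}]$ for a finite word $w$. The intervals $I_a$ for $a\in\Gamma$ are disjoint and lie in $[1/\beta,1-1/\beta]$.

State $q$ is given the square $S_q=[o_q,o_q+1]^2$, where $o_q=2q+2\ge4$, with the chart
$$\chi_q(\eta,\zeta)=\begin{cases}(o_q+\eta,\ o_q+\zeta)&\text{if }\operatorname{dir}(q)=+1,\\(o_q+\eta,\ o_q+1-\zeta)&\text{if }\operatorname{dir}(q)=-1.\end{cases}$$
Define $\operatorname{enc}(q,u,v)=\bigl(0,\chi_q(\langle u\rangle,\langle v\rangle)\bigr)$ and the full-dimensional boxes
$$\mathrm{Init}(q,w)=[0,1]\times\chi_q(I_w\times[0,1]),\qquad \mathrm{Acc}=[0,1]\times S_{q_F}.$$

### 2.3 Turing completeness in dimension 3

**Theorem 1 (Turing completeness on convex input spaces).** *From a reversible machine $M$ one can construct in polynomial time a separable field, with $O(|Q||\Gamma|)$ neurons, that has the following properties.*

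*(i) (Exact simulation.) If $c_0\vdash\dots\vdash c_n$ and $c_n$ is not rejecting, then $\varphi_n(\operatorname{enc}c_0)=\operatorname{enc}c_n$.*

*(ii) (Soundness.) Let $|w|\ge2$ and let $\Delta(q,w_1)$ be defined. If $\operatorname{dist}(\varphi_t(\xi),\mathrm{Acc})<1$ for some $\xi\in\mathrm{Init}(q,w)$ and some real $t\ge0$, then $M$ accepts from some configuration $(q,wu,v)$.*

Flow maps are injective, so two configurations cannot merge in a simulation of this kind. Arbitrary machines are covered with quadratic slowdown by Lemma 7.

**Theorem 2 (Exactness on a cube).** *For every reversible machine there are a separable field and a CPAM $N$, restricting to a homeomorphism of $[0,1]^3$, such that*
$$\varphi_n(\xi)=N^{[n]}(\xi)\qquad\text{for all }\xi\in[0,1]^3\text{ and }n\in\mathbb N.$$
*Moreover, an invertible affine map $\iota$ sends all encodings into $[0,1]^3$, and $N(\iota\operatorname{enc}c)=\iota\operatorname{enc}c'$ whenever $c\vdash c'$.*

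### 2.4 Verification spectrum

**Theorem 3 (Spectrum of a fixed flow).** *There are a fixed separable field and fixed boxes $\Omega$ and $\mathrm{Acc}$ for which robust reachability with $\delta=1/4$ is NP-complete for unary $T$, NEXP-complete for binary $T$, and RE-complete for $T=\infty$. Hardness holds when $\mathrm{Init}$ is a full-dimensional box.*

### 2.5 Lower bounds

Fix disjoint compact sets $X_0,X_1\subseteq\mathbb R^d$. A point $\xi$ has *itinerary* $s\in\{0,1\}^{\mathbb N}$ if $\varphi_n(\xi)\in X_{s_n}$ for all $n$.

Consider the machine that moves right forever, swapping the scanned bit with a bit held in its state. It is reversible, and every binary sequence is one of its state sequences. A step-for-step simulation that displays its two states in $X_0$ and $X_1$ must therefore realize every itinerary, whatever the encoding.

**Theorem 4 (Limits of exact simulation).** *Let $f:\mathbb R^d\to\mathbb R^d$ be any CPAM.*

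*(i) (Dimension.) If $d\le2$, some binary sequence is not an itinerary.*

*(ii) (Rigidity.) Let $d$ be arbitrary, and let $U$ be open with $\varphi_t(U)\subseteq U$ for all real $t\ge0$. Suppose that $\varphi_1=N$ on $U$ for a CPAM $N$. Then for each $\xi\in\overline U$ there is an affine piece $L$ of $N$ such that*
$$\varphi_n(\xi)=L^{[n]}(\xi)\qquad\text{for all }n\in\mathbb N.$$
*For $\xi\in U$, any piece whose cell contains $\xi$ will do. Only finitely many sequences are itineraries of points of $\overline U$.*

Part (ii) applies to $U=\mathbb R^d$ and to the interior of any convex body that trajectories never leave. So the trajectories in Theorem 2 must in general leave the cube between integer times.

## 3 Proofs of Theorems 1 and 2

Stage 1 writes a machine step as a composition of planar shears. Stage 2 realizes any such composition by a flow. Stage 3 removes invalid inputs. The statements of the first two stages are proved in Appendices A and B.

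### Stage 1: a machine step as a composition of shears

A *$y$-shear* is a map $(y,z)\mapsto(y+g(z),z)$, and a *$z$-shear* is a map $(y,z)\mapsto(y,z+g(y))$. The rational CPAM $g$ is the *profile* of the shear.

**Lemma 5.** *Let $P_1,\dots,P_r$ be rational rectangles with disjoint $y$-projections. Let $L_i$ be rational affine maps of determinant 1 such that the sets $L_i(P_i)$ have disjoint $z$-projections. Then a composition $G$ of eight shears, computable in polynomial time, agrees with $L_i$ on $P_i$ for every $i$. So does a composition $G_0$ of shears that is the identity outside a bounded set.*

For each transition $\Delta(q,a)=(q',b)$, consider the *source rectangle* $\chi_q(I_a\times[0,1])$. Map it onto $\chi_{q'}([0,1]\times I_b)$ by the formula
$$(\eta,\zeta)\mapsto\Bigl(\beta\eta-a,\ \frac{\zeta+b}{\beta}\Bigr)\qquad\text{or}\qquad(\eta,\zeta)\mapsto\Bigl(\zeta,\ \frac{(\beta\eta-a)+b}{\beta}\Bigr)\tag{3}$$
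in the charts, according to the two cases of (2).

Both maps have determinant 1 in the coordinates $(y,z)$, because in the second case the two charts have opposite orientations. The sources have disjoint $y$-projections. The targets have disjoint $z$-projections, since $\Delta$ is injective. Lemma 5 gives maps $G$ and $G_0$ that perform (2) on encodings.

### Stage 2: from shears to a flow

**Proposition 6 (Exact realization).** *Let $H$ be a composition of $m\ge1$ shears, let $R\ge1$ be an integer, and put $K=[-R,R]^3$. There are a separable field, equal to $(1,0,0)$ on $K$, and an integer $\theta>0$ such that the following hold whenever $p$ and $H(p)=(y',z')$ lie in $[-R,R]^2$.*

*(a) The trajectory leaving $K$ at $(R,p)$ either never returns to $K$, or next meets it at $(-R,H(p))$.*

*(b) If $z'\le0$, it never returns.*

*(c) If $z'\ge4$, then $\varphi_\theta(x,p)=(x,H(p))$ for all $|x|\le R$.*

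*For fixed $m$, the construction takes polynomial time and multiplies the number of affine pieces of the profiles by at most a constant.*

**Proof of Theorem 2.** The homeomorphism $G_0$ preserves every sufficiently large square centered at the origin. Conjugating by a translation gives a composition $H$ of shears that preserves a square $[4,R]^2$ containing the translated state squares. By Proposition 6(c), $\varphi_\theta=\mathrm{id}\times H$ on the invariant box $[0,1]\times[4,R]^2$. Rescale this box to $[0,1]^3$ and multiply the field by $\theta$. ∎

### Stage 3: expelling invalid inputs

Let $J_a$ be the interval $I_a$ shortened by $\beta^{-2}$ at each end. Then $I_{ab}\subseteq J_a$ for all $b\in\Gamma$. Put
$$J=(o_{q_F}+[0,1])\ \cup\bigcup_{(q,a)\in\operatorname{dom}\Delta}(o_q+J_a),$$
$$F(y,z)=\bigl(y,\ z-\beta^2(2|Q|+3)\operatorname{dist}(y,J)\bigr).$$
The shear $F$ has two properties.

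- **(F1)** It fixes every point with $y\in J$. This includes the planar part of every non-rejecting encoding, and of every box $\mathrm{Init}(q,w)$ in Theorem 1(ii).
- **(F2)** If $p\in S_q$ with $q\ne q_F$, and $p$ lies in no source rectangle, then $F(p)$ has $z$-coordinate at most 0. Indeed, at $p$ we have $\operatorname{dist}(y,J)\ge\beta^{-2}$ and $z\le2|Q|+3$.

**Proof of Theorem 1.** Choose $R$ so that $[-R+1,R-1]^2$ contains every $S_q$ and every $F(S_q)$. Apply Proposition 6 to $H=F\circ G\circ F^{-1}$, which has ten shears, and multiply the field by $\theta$. Each profile has $O(|Q||\Gamma|)$ pieces, which gives the size bound.

*Part (i).* By (F1), $H$ sends the planar part of $\operatorname{enc}c_j$ to that of $\operatorname{enc}c_{j+1}$. The latter has $z\ge4$, so Proposition 6(c) applies at each step.

*Part (ii).* Write $\xi=(x,p_0)$, so that $F(p_0)=p_0$. Define $p_{j+1}=G(p_j)$ for as long as $p_j$ lies in a source rectangle. Every $p_j$ lies in a state square, and $H(F(p_j))=F(p_{j+1})$.

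By Proposition 6(a), the successive passages of the trajectory through $K$ run along the segments $[-R,R]\times\{F(p_j)\}$. This continues until the trajectory leaves for good or the sequence $(p_j)$ ends. If the sequence ends at $p_n\notin S_{q_F}$, then (F2) and Proposition 6(b) show that passage $n$ never occurs.

Suppose that no $p_j$ lies in $S_{q_F}$. During every passage, $y$ then belongs to $o_{q'}+[0,1]$ for some $q'\ne q_F$, so the distance to $\mathrm{Acc}$ is at least 1. It is also at least 1 outside $K$. This contradicts the hypothesis, so $p_n\in S_{q_F}$ for some $n$.

For $\eta\in[0,1]$, let $\operatorname{word}(\eta)$ be the longest finite or infinite word all of whose finite prefixes $w'$ satisfy $\eta\in I_{w'}$. Then
$$\operatorname{word}\bigl((\eta+a)/\beta\bigr)=a\,\operatorname{word}(\eta).$$
Write $p_j=\chi_{q_j}(\eta_j,\zeta_j)$. By (3), the triples $(q_j,\operatorname{word}(\eta_j),\operatorname{word}(\zeta_j))$ for $0\le j\le n$ follow rule (2). Extend the two initial words to infinite words, if they are finite. The same transitions then form an accepting run, and the first word begins with $w$. ∎

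## 4 Verification spectrum: proof of Theorem 3

A full-dimensional box cannot prescribe a blank tape. We therefore need a reversible simulation that remains sound on arbitrary tapes. The following version of the history method is proved in Appendix C.

**Lemma 7.** *Let $V$ be a deterministic machine with start state $q_0$, where $\operatorname{dir}(q_0)=+1$, and let $\flat$ be a tape symbol. There are a reversible machine $V'$, a state $s$, a symbol $\sigma$ on which $s$ has a transition, and a letter-by-letter map $w\mapsto\hat w$ such that:*

- *if $V$ accepts from some $(q_0,wu,\flat v)$ in $t$ steps, then $V'$ accepts from some $(s,\sigma\hat wu',v')$ in $O(t^2+1)$ steps;*
- *if $V'$ accepts from some $(s,\sigma\hat wu',v')$, then $V$ accepts from some $(q_0,wu,\flat v)$.*

**Hardness.** We reduce from the question of whether a given nondeterministic machine $M_0$ accepts the empty word within $t$ steps. This is NP-, NEXP- or RE-complete when $t$ is unary, binary or infinite, respectively.

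Fix a deterministic machine $V$ that reads a self-delimiting code $w$ of $(M_0,t)$ and simulates $M_0$ for at most $t$ steps. It takes the nondeterministic choices from the cells after $w$. It uses the cells to the left as workspace, initializing them as it goes. On a positive instance, $V$ accepts from some $(q_0,wu,\flat v)$, in time polynomial in $|w|+t$ when $t$ is finite. On a negative instance, it accepts from none.

Apply Theorem 1 to $V'$, and fix $\Omega=[0,1]\times\chi_s(J_\sigma\times[0,1])$. Map $(M_0,t)$ to the box $\mathrm{Init}(s,\sigma\hat w)\subseteq\Omega$. Take $T$ to be a sufficiently large polynomial in $|w|+t$, written in the same way as $t$, or $T=\infty$ if $t=\infty$.

On positive instances, some trajectory reaches $\mathrm{Acc}$ by time $T$, by Theorem 1(i). On negative instances, all trajectories stay at distance at least 1 forever, by Theorem 1(ii).

**Membership.** Let $\ell$ be an integer Lipschitz constant of the fixed field $f$. For finite $T$, put $\varepsilon=\delta/(2(T+1)3^{\ell T})$. A *witness* is a continuous piecewise-polynomial curve $\gamma:[0,t]\to\mathbb R^3$ with rational data and $t\le T$, such that
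$$\gamma(0)\in\mathrm{Init},\qquad \operatorname{dist}(\gamma(t),\mathrm{Acc})\le\tfrac32\delta,\qquad|\dot\gamma-f(\gamma)|\le\varepsilon\ \text{ on every piece}.$$
A witness can be checked in time polynomial in its size, in $T$ and in the size of the instance, by determining the signs of univariate rational polynomials. Grönwall's inequality gives
$$|\gamma(t)-\varphi_t(\gamma(0))|\le\varepsilon te^{\ell t}\le\delta/2,$$
so No instances have no witness.

Now take a Yes instance, and stop a successful trajectory $\xi(\cdot)$ when it first comes within $\delta$ of $\mathrm{Acc}$. The description of trajectories in Section 3 applies throughout $\Omega$, because $F(p_0)=p_0$ there. Up to the stopping time, the trajectory therefore consists of passages through $K$ and returns of the kind in Proposition 6(a).

A full passage takes a fixed positive time, so there are $O(T+1)$ returns. Each consists of boundedly many arcs along which $f$ is given by one affine formula (Appendix B.4). The trajectory thus splits into $O(T+1)$ such arcs, each of duration at most 1.

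On each arc, $\dot\xi(t_0+\tau)=e^{\tau\mathbf A}\dot\xi(t_0)$ with $\|\mathbf A\|\le\ell$, and $f$ is bounded. Taylor polynomials of degree $O(k)$ therefore approximate $\dot\xi$ within $2^{-k}$. Rounding their coefficients and the arc endpoints to $O(k)$ binary places keeps the error $O(2^{-k})$, since $\dot\xi$ is Lipschitz.

Integrate these polynomials from a rational point of $\mathrm{Init}$ within $2^{-k}$ of $\xi(0)$. Such a point, of polynomial size, is obtained as a dyadic convex combination of vertices. The resulting curve has both $|\gamma-\xi|$ and $|\dot\gamma-f(\gamma)|$ of order $(T+1)2^{-k}$. For a suitable $k=O(T+1)$ it is a witness, of size polynomial in $T$ and in the size of $\mathrm{Init}$.

This proves membership in NP for unary $T$ and in NEXP for binary $T$. For $T=\infty$, enumerate all finite bounds and all witnesses. ∎

## 5 Lower bounds: proof of Theorem 4

**Part (i).** We may assume $d=2$. Since $f$ is globally Lipschitz, its flow extends to a continuous flow on the sphere that fixes the point at infinity. The sets $X_0$ and $X_1$ are at positive spherical distance. If all sequences were itineraries, there would be $2^n$ uniformly separated orbit segments of length $n$, so $\varphi_1$ would have topological entropy at least $\log2$. But every continuous flow on a compact surface has topological entropy zero [15].

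**Part (ii).** We show that $N$ is locally affine along almost every trajectory in $U$, and then use the connectedness of trajectories.

*Step 1: generic points.* Let $\Sigma$ be a finite union of hyperplanes outside which $f$ is locally affine. For each $t$, the set $\varphi_{-t}(\Sigma)$ is null, because $\varphi_{-t}$ is Lipschitz. By Fubini's theorem, for almost every $\xi$ the set $\{t:\varphi_t(\xi)\in\Sigma\}$ is null. Call these points *generic*. They form a dense set that is invariant under the flow.

*Step 2: $N$ is affine near each generic $\xi\in U$.* We use the usual variational argument. Fix a vector $v$. For $\epsilon>0$ and $0\le t\le1$, put
$$w_\epsilon(t)=\frac{\varphi_t(\xi+\epsilon v)-\varphi_t(\xi)}{\epsilon}.$$
These functions are uniformly bounded, by Grönwall's inequality. The bounded matrix $\mathbf A(t)=Df(\varphi_t(\xi))$ is defined for almost every $t$. Write $\dot w_\epsilon=\mathbf Aw_\epsilon+r_\epsilon$.

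The remainders $r_\epsilon$ are uniformly bounded. If $\varphi_t(\xi)\notin\Sigma$, then $r_\epsilon(t)=0$ for all small $\epsilon$. Hence $\int_0^1|r_\epsilon|\to0$ by dominated convergence. It follows that $w_\epsilon(1)\to w(1)$, where $\dot w=\mathbf Aw$ and $w(0)=v$.

Thus the one-sided directional derivative $N'(\xi;v)$ is linear in $v$. Every CPAM satisfies $N(\xi+v)=N(\xi)+N'(\xi;v)$ for all small $v$, so $N$ is affine near $\xi$.

*Step 3: one piece per trajectory.* If $\xi\in U$ is generic, Step 2 applies at $\varphi_t(\xi)$ for every $t\ge0$. The affine map that represents $N$ near $\varphi_t(\xi)$ is locally constant in $t$, and hence constant. Calling it $L$, we obtain
$$\varphi_{t+1}(\xi)=L(\varphi_t(\xi))\qquad\text{for all }t\ge0.\tag{4}$$
For fixed $L$, condition (4) is closed in $\xi$. There are finitely many pieces, so every point of $\overline U$ satisfies (4) for one of them. A point of $U$ that lies in a given cell is a limit of generic points of $U$ in the interior of that cell. It therefore satisfies (4) for that cell's piece. Iterating (4) gives $\varphi_n(\xi)=L^{[n]}(\xi)$.

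*Step 4: counting itineraries.* Fix $L$. The points with bounded forward $L$-orbit, if there are any, form an affine subspace. The linear parts of the maps $L^{[n]}$ are bounded on a basis of its direction space. So these maps have a common Lipschitz constant $\kappa$ on the subspace.

A point that satisfies (4) and has an itinerary lies in this subspace and in the compact set $X_0\cup X_1$. Two such points with different itineraries are at distance at least $\operatorname{dist}(X_0,X_1)/\kappa$. Each piece therefore contributes finitely many itineraries. ∎

**Consequences for verification.** Fix a rational $N$ as in part (ii). Reachability at integer times from a polytope in $U$ to another polytope, with unary $T$, takes one linear program per piece and per time. It is therefore in P. Unbounded reachability at integer times between rational points of $U$ is also in P. Indeed, Kannan and Lipton [7] decide in polynomial time whether $\mathbf A^nv=v'$ for some $n$, given rational $\mathbf A,v,v'$.

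## 6 Discussion and open problems

**What has been shown.** The verification spectrum of [3] holds for actual flows, with an autonomous field, one hidden layer and three state variables. Three is the least dimension for step-for-step simulation. The time-one map of such a simulation can be piecewise affine on an invariant cube, but not on an open region that contains the trajectories at all real times.

**Open problems.**

(i) *The plane.* Theorem 4(i) excludes step-for-step simulation. It does not settle the decidability of planar reachability, where transcendental equalities arise.

(ii) *One field for both properties.* Theorems 1 and 2 use different fields. We do not know whether one field in dimension 3 can be both exact on an invariant cube and sound on convex inputs.

(iii) *Overhead.* Can the quadratic slowdown for irreversible machines be reduced in dimension 3?

## Appendix A. Proof of Lemma 5

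Affine functions prescribed on finitely many disjoint compact intervals extend to a CPAM. One $z$-shear can therefore apply a different affine $z$-shear to each of several polygons with disjoint $y$-projections. The same holds with the coordinates exchanged.

Every matrix in $SL_2(\mathbb Q)$ is a product of four unitriangular matrices, in the order upper, lower, upper, lower. If $c\ne0$, three factors suffice:
$$\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}1&\frac{a-1}{c}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\c&1\end{pmatrix}\begin{pmatrix}1&\frac{d-1}{c}\\0&1\end{pmatrix}.$$
If $c=0$, adding the second column to the first reduces to this case.

Factor the linear part of each $L_i$ in this way, and let $p_i$ be the center of $P_i$. Choose an integer $\Lambda$ such that $P_i-p_i$ and its successive images under the four factors lie in $(-\Lambda/2,\Lambda/2)^2$, for every $i$. The map $G$ is built in three steps.

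1. A $z$-shear translates each $P_i$ so that its center has height $i\Lambda$. The $z$-projections are now disjoint, and a $y$-shear brings the center to $(i\Lambda,i\Lambda)$.
2. Four shears apply the factors about these centers. Both families of projections remain disjoint, by the choice of $\Lambda$.
3. As in step 1, a $y$-shear followed by a $z$-shear translates each $L_i(P_i)$ so that its center is $(i\Lambda,i\Lambda)$. Apply the inverse of this composition.

For $G_0$, first truncate the profiles to have compact support, without changing the action on the $P_i$. Let $g$ be the sum of the profiles of the $y$-shears. Choose a $z$-shear with compactly supported profile that lifts $\bigcup_i L_i(P_i)$ above the support of $g$. Append this shear, then the $y$-shear with profile $-g$, then the inverse of the lift.

Together these three maps fix $\bigcup_i L_i(P_i)$ pointwise. They make the $y$-profiles sum to zero and leave the sum of the $z$-profiles unchanged. Repeat with the coordinates exchanged, and call the result $G_0$.

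Choose $S$ so that all profiles vanish outside $[-S,S]$ and their sup norms sum to at most $S$. If $|y|>2S$, then $y$ stays outside $[-S,S]$ throughout the composition. No $z$-shear moves the point, and the $y$-shears cancel. The case $|z|>2S$ is symmetric. ∎

## Appendix B. Proof of Proposition 6

### B.1 The work zone

Choose an integer $\rho\ge R$ such that every initial segment of the composition $H$ maps $[-R,R]^2$ into $[-\rho,\rho]^2$. Alter each profile outside $[-\rho,\rho]$ so that it is supported in $[-\rho-2,\rho+2]$ and has integral zero. This does not change $H$ on $[-R,R]^2$.

If the $j$-th shear to be applied has profile $g$, put
$$g_{2j-1}=g,\quad\tau_{2j-1}=1,\qquad g_{2j}=-g,\quad\tau_{2j}=0.$$
Give both indices the type, $y$ or $z$, of that shear. Let $\mu\ge1$ be an integer bound on all $|g_k|$, and set
$$\nu=\mu\bigl(3+4m(2\rho+4)\bigr),\quad W=\rho+2\nu+2,\quad h=W+\rho+2,\quad Z=(2m+1)h.$$
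Define
$$C(z)=\sum_{k\text{ of type }y}g_k(z-kh),\qquad E(y)=\sum_{k\text{ of type }z}g_k(y-kh).$$
The summands are supported in the disjoint intervals $kh+[-\rho-2,\rho+2]$, all of which lie in $[W,Z-W]$.

The *pulse* $\pi_k$ is the compactly supported CPAM that interpolates the values $0,1,1,0,0,-1,-1,0$ at the points
$$0,\quad 1,\quad kh,\quad kh+1,\quad kh+1+\tau_k,\quad kh+2+\tau_k,\quad 2kh+1+\tau_k,\quad 2kh+2+\tau_k.$$
Its primitive $U_k$ rises from 0 to $kh$, rests there for time $\tau_k$, and returns to 0.

Place translates of $\pi_1,\dots,\pi_{2m}$ consecutively on the $x$-axis, filling an interval $[R,x_2-1]$. Let $B$ be the sum of the pulses of type $z$. On this interval, let $D$ be the sum of the pulses of type $y$. In B.2 we will set $A=1$ on $[-Z+1,Z-1]$.

Suppose that a pulse of type $y$ begins with $|z|\le\rho$ and $|y|\le\rho+\nu$. We claim that during the pulse $\dot x=1$ and
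$$z(t)=z+U_k(t),\qquad y(t)=y+\int_0^tC(z+U_k(s))\,ds.$$
This $z(t)$ stays in the range where $A=1$. It spends time at most $3+4m(2\rho+4)$ in the support of $C$. Hence $|y(t)|\le\rho+2\nu<W$, so $E(y(t))=0$. The displayed curve thus solves (1), and the claim follows by uniqueness.

The supports with smaller index are crossed completely at unit speed, so they contribute zero to $y$. Those with larger index are not reached. The total increment of $y$ is therefore
$$\tau_k\,g_k(z)+2\int_0^1g_k(z-t^2/2)\,dt+2\int_{-\infty}^{z-1/2}g_k(s)\,ds.$$
The three terms come from the rest at height $kh$, the two adjacent changes of speed, and the motion at unit speed.

The last two terms are linear in $g_k$ and independent of the height $kh$. They cancel between $k=2j-1$ and $k=2j$, which leaves exactly $g(z)$. Pulses of type $z$ behave symmetrically, and during them $|z(t)|<W<Z-1$. After each pair of pulses, the data are again in $[-\rho,\rho]^2$.

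By induction, the trajectory from $(R,p)$ reaches $(x_2-1,H(p))$, with $\dot x=1$ throughout.

### B.2 The return loop

Put $x_1=-R-1$ and $x_0=x_1-20Z$. Consider the step functions
$$A^\sharp(z)=\begin{cases}-3&z<-2Z,\\3&-2Z<z<-Z,\\1&-Z<z<Z,\\-1&Z<z,\end{cases}\qquad D^\sharp(x)=\begin{cases}-1&x<x_0,\\1/5&x_0<x<x_1,\\0&x_1<x<x_2,\\1&x_2<x.\end{cases}$$
Replace each jump, at a point $s$, by linear interpolation on the *ramp* $[s-1,s+1]$. This defines $A$ and, after adding the pulses of type $y$, defines $D$. The field is now complete. It equals $(1,0,0)$ on $K$, and the size and time bounds follow from the formulas.

Write $e=z'$ and assume first that $4\le e\le R$. Starting from $(x_2,e)$, the system $\dot x=A^\sharp(z)$, $\dot z=D^\sharp(x)$ follows this polygon:

| Leg | Velocity | Duration | Endpoint $(x,z)$ |
|---|---|---|---|
| 1 | $(1,1)$ | $Z-e$ | $(x_2+Z-e,\ Z)$ |
| 2 | $(-1,1)$ | $Z-e$ | $(x_2,\ 2Z-e)$ |
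| 3 | $(-1,0)$ | $x_2-x_1$ | $(x_1,\ 2Z-e)$ |
| 4 | $(-1,1/5)$ | $20Z$ | $(x_0,\ 6Z-e)$ |
| 5 | $(-1,-1)$ | $5Z-e$ | $(x_0-5Z+e,\ Z)$ |
| 6 | $(1,-1)$ | $2Z$ | $(x_0-3Z+e,\ -Z)$ |
| 7 | $(3,-1)$ | $Z-e/3$ | $(x_0,\ -2Z+e/3)$ |
| 8 | $(3,1/5)$ | $5Z-5e/3$ | $(x_0+15Z-5e,\ -Z)$ |
| 9 | $(1,1/5)$ | $5Z+5e$ | $(x_1,\ e)$ |
| 10 | $(1,0)$ | $x_2-x_1$ | $(x_2,\ e)$ |

The coefficient of $e$ in the total duration is $-1-1-1-\frac13-\frac53+5=0$. The period is therefore the integer
$$\theta=40Z+2(x_2-x_1).$$
We check that the other features of the field change neither the return point nor the timing.

*Ramps.* Suppose that one coordinate crosses a ramp while the other stays off its own ramps. The first then has constant speed. The second receives the same increment as in the step system, because a jump and its interpolation have the same integral over the ramp. So the true trajectory rejoins the polygon at the same point and the same time.

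At every corner except the end of leg 7, the other coordinate is at distance at least $Z-R>100$ from its jumps, and it moves by at most 30 during the crossing. At the end of leg 7, the rounded corner is convex and tangent to both legs, so it lies above the sharp corner. There $z\ge-2Z+e/3>-2Z+1$, as required.

*Pulses.* On leg 3 the pulses are traversed backward. Each lowers $y$ or $z$ by at most $2mh$ and then restores it. Thus $y\le R$ and $z\ge2Z-R-2mh>Z+1$, so $A=-1$ and $C=E=0$ throughout.

*Profiles.* Elsewhere on the loop, $y$ changes only when legs 1 and 6 cross the support of $C$. They cross all of it at unit vertical speed. Hence $y$ varies by at most $\nu$ and returns to $y'$, and $E(y)$ remains zero.

Together with B.1, this proves (c).

### B.3 The saddle

Now let $e\in[-R,R]$ be arbitrary. The analysis of legs 1–6 did not use $e\ge4$. The trajectory therefore reaches
$$(x,y,z)=(x_0-3Z+e+3,\ y',\ -Z-1).$$
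It has not met $K$ on the way, since $|x|\le R$ occurs only on leg 3, where $z>Z$.

From here on, as long as $x\le-R$ and $z\le W$, we have $y=y'$, $\dot x=A(z)$ and $\dot z=D(x)$. Let $\hat A$ and $\hat D$ be the primitives of $A$ and $D$ that vanish at 0. Then $\hat A(z)-\hat D(x)$ is conserved, and its value is $(-Z-3)-(-Z-e-3)=e$.

On $(-\infty,Z]$, the function $\hat A$ has its unique minimum $-4Z+\frac32$ at $z_*=-2Z$. On $(-\infty,-R]$, the function $\hat D$ has its unique minimum $-4Z+\frac16$ at $x_*=x_0+\frac23$. The point $(x_*,z_*)$ is an equilibrium of the planar system, and the conservation law reads
$$\bigl[\hat A(z)-\hat A(z_*)\bigr]-\bigl[\hat D(x)-\hat D(x_*)\bigr]=e-\tfrac43.\tag{5}$$

*Case $e\le4/3$.* While $x<x_*$, we have $\dot z<0$. If $x$ ever reached $x_*$, then (5) would force $z=z_*$. A nonconstant trajectory of a Lipschitz field cannot reach an equilibrium in finite time. So $x<x_*$ forever, and the trajectory never returns to $K$.

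*Case $e>4/3$.* Between the starting value of $x$ and $-R$, we have $\hat D(x_*)\le\hat D(x)\le0$. Hence
$$\hat A(z_*)+e-\tfrac43\le\hat A(z)\le e.$$
By continuity, $z$ stays in a compact subinterval of $(z_*,e]$, on which $A$ has a positive lower bound. Thus $x$ increases to $-R$ in finite time. There $\hat D(x)=0$, so $\hat A(z)=e$ and $z=e$. The trajectory enters $K$ at $(-R,H(p))$.

This proves (a) and (b). ∎

### B.4 Counting arcs

Section 4 uses the following observation about a trajectory that returns to $K$ as in (a).

- The coordinate $x$ has three intervals of monotonicity.
- Outside the forward pulses of type $z$, the coordinate $z$ has $O(m)$ intervals of monotonicity. During those pulses it stays in $(-W,W)$, where $A$ and $C$ are constant.
- During the forward pulses of type $z$, the coordinate $y$ has $O(m)$ intervals of monotonicity. At all other times it stays below $W$, where $E=0$.

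Each of $A,\dots,E$ has finitely many breakpoints. The return therefore splits into arcs along which the field is given by one affine formula, and their number is bounded independently of $p$.

## Appendix C. Proof of Lemma 7

Let $\Delta$ be the transition map of $V$. A symbol of $V'$ is a triple consisting of a symbol of $V$, a history entry in $\operatorname{dom}\Delta\cup\{\square,\triangleright\}$, and a mark in $\{0,1\}$. Put $\sigma=(\flat,\triangleright,0)$ and $\hat a=(a,\square,0)$.

The machine $V'$ has the states of $V$, with the same directions and the same accepting state. It also has left-moving states $\mathrm{out}_r$ and $\mathrm{end}_q$, and right-moving states $\mathrm{back}_q$ and $s$. Its transitions are as follows, for every $r=(q,a)$ with $\Delta(r)=(q',b)$, every symbol $c$ of $V$, and every history entry $h\ne\triangleright$:
$$\begin{aligned}
(s,\sigma)&\mapsto(q_0,\sigma),\\
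(q,(a,h,0))&\mapsto(\mathrm{out}_r,(b,h,1)),\\
(\mathrm{out}_r,(c,h,0))&\mapsto(\mathrm{out}_r,(c,h,0)),\\
(\mathrm{out}_r,(c,\triangleright,0))&\mapsto(\mathrm{end}_{q'},(c,r,0)),\\
(\mathrm{end}_{q'},(c,\square,0))&\mapsto(\mathrm{back}_{q'},(c,\triangleright,0)),\\
(\mathrm{back}_{q'},(c,h,0))&\mapsto(\mathrm{back}_{q'},(c,h,0)),\\
(\mathrm{back}_{q'},(c,h,1))&\mapsto(q',(c,h,0)).
\end{aligned}$$
Each right-hand side determines its left-hand side, so $V'$ is reversible.

Start $V'$ in state $s$ on a cell numbered 0 that holds $\sigma$, with the rest of the tape arbitrary. We claim that after $j$ simulated steps, unless $V'$ has rejected:

- the state, the head position and the first track are those of $V$, started at cell 1, after $j$ steps;
- cell $-j$ has history $\triangleright$ and mark 0, and lies to the left of the head;
- every other previously scanned cell has mark 0 and history different from $\triangleright$.

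This holds for $j=0$ after the first transition. In the next simulated step, $V'$ either rejects at the current cell, or updates and marks it. It then walks left over previously scanned cells and records $r$ at cell $-j$. At cell $-j-1$ it either rejects or writes $\triangleright$. Finally it walks back, removes the mark and makes the move of $V$. This restores the claim in $O(j+1)$ steps.

Acceptance by $V'$ therefore implies acceptance by $V$ on the first track, whatever the initial tape. Conversely, if every cell other than 0 initially has the form $(c,\square,0)$, then $V'$ rejects only when $V$ does. In that case it simulates $t$ steps of $V$ in $O(t^2+1)$ steps. ∎
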